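# Large Stepsize Gradient Descent Without a Stable Phase: The Tail of the Activation Decides the Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

For two-layer networks with nearly homogeneous activations, gradient descent (GD) under the logistic loss is known to improve the normalized margin once the risk is small. That theory does not distinguish GELU from softplus or SiLU. We ask what happens when the risk never becomes small and the iterates may oscillate forever. The answer depends on how fast the activation approaches its linear asymptotes.

If the approach is faster than exponential, as for GELU, then $w_t/\log t$ converges for every dataset, width, stepsize and initialization, and the margin on the separated samples improves nearly monotonically. If it is exponential, as for softplus and SiLU, this fails at every width: for a suitable dataset and an open set of stepsizes and initializations, the direction never converges and the margin keeps rising and falling by any prescribed factor. If it is slower, the margin can tend to zero. For every nearly homogeneous activation, we also show that the risk stays bounded and we bound the growth of the weights.

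## 1 Introduction

With a large stepsize, GD typically passes through an *edge of stability* (EoS) phase in which the risk oscillates (Cohen et al., 2021). Cai et al. (2024) showed that, for nearly homogeneous two-layer networks, a small enough risk triggers a *stable phase* in which the normalized margin nearly increases. Cai et al. (2025) added directional convergence and allowed deep networks, again after a small risk is reached. In both works, the deviation of the activation from a homogeneous function is a lower-order term.

We ask whether this deviation is still of lower order when the stable phase never arrives.

**Setup.** Let $(x_i,y_i)_{i=1}^n$ be any dataset with $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. For fixed signs $a_j\in\{\pm1\}$ and weights $w=(w^{(j)})_{j=1}^m\in\mathbb R^{md}$, put

$$f(w;x)=\frac1m\sum_{j=1}^m a_j\phi(x^\top w^{(j)}),\qquad q_i(w)=y_if(w;x_i),\qquad L(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-q_i(w)}\big).$$

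We study $w_{t+1}=w_t-\eta\nabla L(w_t)$ with an arbitrary constant $\eta>0$. The *separated samples* of a trajectory and, when there are any, their *normalized margin* are

$$S=\Big\{i:\ \liminf_{t\to\infty}\frac{q_i(w_t)}{\log t}>0\Big\},\qquad \gamma_S(w)=\frac{\min_{i\in S}q_i(w)}{\|w\|}.$$

For $S=[n]$, this is the margin of Cai et al. (2024).

**Observation.** The small-risk condition is fragile. If one input occurs with both labels, then $L\ge(2\log 2)/n$ everywhere, and neither margin theorem above applies. On non-separable data, even linear predictors can cycle or behave chaotically (Meng et al., 2024). An analysis of this regime therefore cannot rely on descent.

**Contributions.**

1. For every nearly homogeneous activation, the risk is eventually $O(1+\eta)$, and the tail of the activation controls the growth of $\|w_t\|$ (Theorem 1).
2. For tails lighter than exponential, margin improvement and convergence of $w_t/\log t$ need no condition on the data, stepsize or initialization (Theorem 2).
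3. For exponential tails, the direction, the margin and the predicted label of a fixed test input can oscillate forever, on an open set of stepsizes and initializations (Theorem 3). For heavier tails, the margin can vanish (Proposition 4). Together these give an exact criterion for a natural family of smoothed ReLUs (Corollary 5).

## 2 Bounded Risk and Parameter Growth

Throughout, we use the near-homogeneity condition of Cai et al. (2024).

**Assumption 1 (Near-homogeneity).** The activation $\phi$ is continuously differentiable, and $|\phi(z)-z\phi'(z)|\le\kappa$ for all $z$.

Since $|(\phi(z)/z)'|\le\kappa/z^2$, the slopes $\alpha_\pm=\lim_{z\to\pm\infty}\phi(z)/z$ exist. Let $\phi_H(z)=\alpha_+z$ for $z\ge0$ and $\phi_H(z)=\alpha_-z$ for $z<0$. Integrating the same inequality gives $|\phi-\phi_H|\le\kappa$. Hence $\phi'$ is bounded, and the *tail*

$$\delta(r)=\sup_{|z|\ge r}|\phi'(z)-\phi_H'(z)|$$

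is at most $2\kappa/r$. We write $h_i$ for $q_i$ with $\phi$ replaced by $\phi_H$, so that $|q_i-h_i|\le\kappa$.

**Example (Tails).** The following activations satisfy Assumption 1 with $\phi_H=\mathrm{ReLU}$. Here $\sigma$ is the sigmoid and $\Phi$ is the standard normal distribution function.

| Activation | $\phi(z)$ | Order of $\delta(r)$ for large $r$ |
|---|---|---|
| Huberized ReLU | ReLU with a quadratic piece at the kink | $0$ |
| GELU | $z\Phi(z)$ | $re^{-r^2/2}$ |
| Softplus | $\log(1+e^z)$ | $e^{-r}$ |
| SiLU | $z\sigma(z)$ | $re^{-r}$ |
| Squareplus | $(z+\sqrt{z^2+4})/2$ | $r^{-2}$ |

**Theorem 1 (Bounded risk and parameter growth).** Under Assumption 1, there is a constant $C$, depending only on the data and the network, such that for all $\eta>0$ and $w_0$:

- **Bounded risk.** For all large $t$, $\min_iq_i(w_t)\ge-C(1+\eta)$ and $L(w_t)\le C(1+\eta)$.
- **Parameter growth.** For all $t\ge1$ and $r\ge1$,
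$$\|w_t\|\le\|w_0\|+C\big(\eta+\log t+r+\eta t\,\delta(r)\big).$$

The proof is in Appendix A. The bound is $O(\log t)$ for the first four activations in the table and $O(t^{1/3})$ for squareplus. Both orders are attained (Lemma C.1 and Proposition 4).

## 3 Light Tails and Margin Improvement

**Assumption 2 (Light tail).** For every $c>0$, $\delta(r)=O(e^{-cr})$ as $r\to\infty$.

Under this assumption there is a concave nondecreasing $\omega:[0,\infty)\to[1,\infty)$ with

$$\omega(x)=o(x),\qquad\delta(\omega(x))\le e^{-x}.$$

One choice is the least concave majorant of $x\mapsto1+\inf\{r>0:\delta(r)\le e^{-x}\}$. Put $\omega_t=\omega(\log t)$. We may take $\omega_t=O(\sqrt{\log t})$ for GELU and $\omega_t=O(1)$ for the Huberized ReLU.

**Theorem 2 (Implicit bias without a stable phase).** Under Assumptions 1 and 2, every GD trajectory has the following properties. Implied constants may depend on the trajectory.

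- **Two kinds of samples.** We have $|q_i(w_t)|=O(\omega_t)$ for $i\notin S$. If $S\ne\emptyset$, then $\min_{i\in S}q_i(w_t)=\log t+O(\omega_t)$. If $S=\emptyset$, then $\|w_t\|=O(\omega_t)$.
- **Convergence.** The limit $\bar w=\lim_t w_t/\log t$ exists. It lies in a finite set that does not depend on $\eta$ or $w_0$.
- **Margin improvement.** If $S\neq\emptyset$, then $\gamma_S(w_t)\to1/\|\bar w\|$. For large $s$ and $s\le t\le s^2$,
$$\gamma_S(w_t)\ge\gamma_S(w_s)-O\Big(\frac{\omega_s+\log\log s}{\log s}\Big).$$
- **Stationarity.** There are $\mu_i\ge0$, with $\mu_i=0$ when $h_i(\bar w)>1$, such that
$$\bar w^{(j)}=\frac{a_j}m\sum_i\mu_iy_is_{ij}x_i\quad\text{for all }j.$$
Here $s_{ij}=\alpha_\pm$ if $\pm x_i^\top\bar w^{(j)}>0$, and $s_{ij}\in[\inf\phi',\sup\phi']$ otherwise.

The proof is in Appendix B. For GELU, chaining the windows $[s,s^2],[s^2,s^4],\dots$ gives $\gamma_S(w_t)\ge\gamma_S(w_s)-O(1/\sqrt{\log s})$ for all $t\ge s$. For convex $\phi$, the last item says that $\bar w$ is a KKT point, in the sense of Clarke, of

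$$\min\tfrac12\|w\|^2\quad\text{subject to}\quad h_i(w)\ge1\ \ (i\in S),\qquad h_i(w)\ge0\ \ (i\notin S).$$

Our proof replaces the descent lemma by a *filter*. This is a multidimensional soft threshold that moves $w_t$ by $o(\log t)$. It is unaffected by motion along the directions that belong to samples of small margin or to neurons near a kink. The filtered iterates satisfy approximate versions of the two identities behind margin improvement for gradient flow, however the original iterates oscillate.

**Limitations.** The constants are not explicit and depend on the width. The theorem does not identify $S$ in advance or bound the time at which its asymptotics begin.

## 4 Exponential Tails and Margin Oscillation

A separated sample exerts a force of order about $1/t$ or less. A sample outside $S$ can keep a loss derivative of order one. Through the tail of the activation, it then exerts an extra force of order $\delta(c\log t)$ on a neuron whose preactivation has size $c\log t$. These forces become comparable when the tail is exponential. We now show that the conclusions of Theorem 2 fail at this point.

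**Assumption 3 (Tail rate).** We have $\alpha_-=0<\alpha_+$. On some left half-line, $\phi$ is twice continuously differentiable and $\phi'\neq0$. The limit $c_\phi=\lim_{z\to-\infty}\phi''(z)/\phi'(z)\in[0,\infty]$ exists.

The rate $c_\phi$ is $\infty$ for GELU, $1$ for softplus and SiLU, and $0$ for squareplus.

**Theorem 3 (Perpetual margin oscillation).** Suppose Assumptions 1 and 3 hold with $0<c_\phi<\infty$. Fix any width, any signs $(a_j)$ and any $\epsilon\in(0,1)$. There are a dataset in $\mathbb R^4$ and a nonempty open set of pairs $(\eta,w_0)$ on which $S=\{1\}$, $\|w_t\|=\Theta(\log t)$, and the following hold.

- **Direction.** The sequence $w_t/\|w_t\|$ does not converge.
- **Margin.** $0<\liminf_t\gamma_S(w_t)\le\epsilon\limsup_t\gamma_S(w_t)$.
- **Prediction.** If both signs occur among the $a_j$, there is an input $x$ with $\liminf_tf(w_t;x)=-\infty$ and $\limsup_tf(w_t;x)=+\infty$.

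The proof is in Appendix C and has three ingredients. First, samples in an exponential tail can approximate a large class of objectives, uniformly as weights tend to infinity. Second, when a coordinate changes sign at every step, its amplitude performs gradient *ascent*. Third, we couple such an amplitude to two other coordinates to form a relaxation oscillator. The two coordinates take turns escaping to size $\log t$ and returning to size $O(1)$.

**Proposition 4 (Margin collapse).** Suppose Assumptions 1 and 3 hold with $c_\phi=0$, and let $m=1$. There is a dataset of two samples such that, for every $\eta$ and a nonempty open set of $w_0$,

$$S=\{1\},\qquad\|w_t\|/\log t\to\infty,\qquad\gamma_S(w_t)\to0.$$

For squareplus, these trajectories have $\|w_t\|=\Theta(t^{1/3})$.

GELU, softplus, SiLU and squareplus all satisfy $\phi(z)-\phi(-z)=z$. For such activations the two tails agree, so $c_\phi=\infty$ implies Assumption 2. The last three results therefore give the following.

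**Corollary 5 (Exact criterion).** Suppose Assumptions 1 and 3 hold and $\phi(z)-\phi(-z)=z$. Then $w_t/\log t$ converges for every dataset, network, stepsize and initialization if and only if $c_\phi=\infty$.

**Limitations.** The dataset in Theorem 3 is large and structured, and the stepsize is large. We prove robustness to the stepsize and the initialization, but not to perturbations of the inputs. Leaky activations with exponential tails are covered only by Theorem 1.

## 5 Related Works

**Small stepsize and implicit bias.** Soudry et al. (2018) treated separable logistic regression. Ji and Telgarsky (2018) allowed arbitrary data and split it into a separable and a non-separable part. Theorem 2 gives such a splitting for networks at any stepsize. Lyu and Li (2020) proved margin improvement for homogeneous networks, and we use their decomposition into radial and tangential motion. They also gave a specially constructed smooth function on which the direction fails to converge. Ji and Telgarsky (2020) excluded this for gradient flow on definable homogeneous networks that have separated the data. Softplus and SiLU networks are definable, so Theorem 3 shows that definability does not suffice outside the stable phase.

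**Large stepsize and EoS.** Wu et al. (2023, 2024) analyzed arbitrary stepsizes for separable logistic regression. Crawshaw and Liu (2026) and Wen et al. (2026) sharpened the bounds on the transition time. Emmanouilidis et al. (2026) treated stochastic updates, including for two-layer networks. These works assume separability. Meng et al. (2024) constructed cycles for non-separable linear models.

**Comparison with Cai et al. (2024, 2025).** These are the closest works. Their implicit bias theorems start from a risk below $1/n$, and they apply to GELU, softplus and SiLU alike. Theorem 2 removes the condition on the risk for light tails, and Theorem 3 shows that it cannot be removed for softplus or SiLU. On the other hand, Cai et al. (2024) give explicit rates, and Cai et al. (2025) cover deep networks.

**Comparison with Nguyen et al. (2026).** They obtain exact large stepsize asymptotics for a two-neuron ReLU model on three points that are not linearly separable, provided GD stays in a cone containing the perfect classifiers. Our asymptotics are coarser. They hold on all datasets and do not require the network to fit the data.

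**Sources of the techniques.** The convex bodies in Lemma A.1 are of the kind introduced by Dupuis and Ishii (1991) for the Skorokhod problem. We include a direct construction. The growth bound in Theorem 1 is a nonlinear relative of the perceptron cycling theorem (Block and Levin, 1970). Feedback between an oscillation amplitude and slow coordinates is the self-stabilization mechanism of Damian et al. (2023). Our switching system is modeled on the relaxation oscillator of van der Pol (1926).

## 6 Conclusion

A bounded homogeneity error is negligible in the stable phase, but it can determine the limiting behavior when that phase is never reached. GELU networks keep their implicit bias on all data and at all stepsizes. Softplus and SiLU networks, which have the same homogenization, need not have a limiting direction or a limiting classifier. We do not know whether this can happen for generic data.

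## References

- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 1970.
- Y. Cai, J. Wu, S. Mei, M. Lindsey and P. L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. arXiv:2406.08654, 2024.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
- A. Damian, E. Nichani and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
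- P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 1991.
- K. Emmanouilidis, L. MacDonald, S. Tarmoun and R. Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.
- Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
- Q. Nguyen, R. Yadav, P. Mody and M. Schmidt. A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007, 2026.
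- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- B. van der Pol. On "relaxation-oscillations". *Philosophical Magazine*, 1926.
- H. Wen, K. Wen and J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
- J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

## A Filtered Dynamics

This section uses only Assumption 1. Its constants depend only on the data and the network.

**Notation.** Let $k_{ij}\in\mathbb R^{md}$ equal $x_i$ in block $j$ and zero elsewhere. Let $V$ be the finite set of vectors

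$$\frac{y_i}m\sum_ja_js_jk_{ij},\qquad i\in[n],\quad s\in\{\alpha_-,\alpha_+\}^m.$$

Write $v_i(w)$ for the one with $s_j=\alpha_+$ if $\langle k_{ij},w\rangle\ge0$ and $s_j=\alpha_-$ otherwise. Thus $h_i(w)=\langle v_i(w),w\rangle$. Define

$$U=\{\pm k_{ij}\}\cup V\cup(-V)\cup(V-V),\qquad N_\theta(w)=\operatorname{span}\{u\in U:|\langle u,w\rangle|\le\theta\}.$$

Let $\Lambda\ge1$ bound $\|u\|$ for $u\in U$ and all $\|\nabla q_i(w)\|$. The step

$$\Delta_t=w_{t+1}-w_t=\frac\eta n\sum_i\sigma(-q_i(w_t))\nabla q_i(w_t)$$

has norm at most $\eta\Lambda$. Let $\mathbb B(r)$ be the closed ball of radius $r$ about zero. Treating neurons with $|\langle k_{ij},w\rangle|\le\theta$ separately gives

$$\nabla q_i(w)\in v_i(w)+N_\theta(w)+\mathbb B(\delta(\theta)).\tag{1}$$

We use two kinds of potential $M$, each with a slope $p(w)$:

- $M_-(w)=\sum_i\min\{h_i(w),0\}$, with $p(w)=\sum_{i:h_i(w)<0}v_i(w)$.
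- $M_I(w)=\min_{i\in I}h_i(w)$ for nonempty $I\subseteq[n]$, with $p(w)=v_i(w)$ for a minimizing $i$.

In both cases $M$ is $n\Lambda$-Lipschitz and $\|p\|\le n\Lambda$.

For $\theta\ge0$, write $z\preceq_\theta w$ if every $u\in U$ with $\langle u,w\rangle\le\theta$ satisfies $\langle u,z\rangle\le0$. This depends on $z$ only through its *sign pattern* $(\operatorname{sign}\langle u,z\rangle)_{u\in U}$. Since $U=-U$, such a $z$ inherits the weak signs of all preactivations from $w$, so $h_i(z)=\langle v_i(w),z\rangle$. It then also inherits the weak signs and weak ordering of the $h_i$. Hence

$$z\preceq_\theta w\quad\Longrightarrow\quad z\perp N_\theta(w)\ \text{ and }\ M(z)=\langle p(w),z\rangle.\tag{2}$$

### A.1 The Filter

**Lemma A.1 (Soft threshold).** There is $\varrho\ge1$ such that for each $\theta>0$ there is a compact convex set $B_\theta$, with $0\in B_\theta\subseteq\mathbb B(\varrho\theta)$, for which $\Pi_\theta(w)=w-\operatorname{proj}_{B_\theta}(w)$ satisfies $\Pi_\theta(w)\preceq_{2\theta}w$ for all $w$. Consequently,

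$$\|w'-w\|\le\theta/\Lambda\quad\Longrightarrow\quad\Pi_\theta(w')\preceq_\theta w.\tag{3}$$

*Proof.* By scaling, take $\theta=1$. Let $\mathcal N$ be the finite family of subspaces spanned by subsets of $U$, including $\{0\}$. Choose $\mu>0$ with $\operatorname{dist}(u,N)\ge\mu$ whenever $N\in\mathcal N$ and $u\in U\setminus N$. Choose $0=b_0<b_1<\dots<b_{md}<\varrho^2$ with

$$\mu\sqrt{b_{k+1}-b_k}>2+\Lambda\sqrt{b_k}.$$

Writing $P$ for orthogonal projection, set

$$B_1=\{z:\ \|P_{N^\perp}z\|^2+b_{\dim N}\le\varrho^2\ \text{ for all }N\in\mathcal N\}.$$

Let $z$ be the projection of $w$ onto $B_1$. The origin is strictly feasible, so $w-z$ is a nonnegative combination of the vectors $P_{N^\perp}z$ over the constraints that are tight at $z$.

Suppose $u\in U$ and $\langle u,w-z\rangle>0$. Then $\langle u,P_{N^\perp}z\rangle>0$ for some tight $N$, and in particular $u\notin N$. Let $k=\dim N$. Comparing this constraint with those of $\{0\}$ and $N+\mathbb Ru$ gives

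$$\|P_Nz\|^2\le b_k,\qquad\frac{\langle u,P_{N^\perp}z\rangle^2}{\operatorname{dist}(u,N)^2}\ge b_{k+1}-b_k.$$

Therefore $\langle u,w\rangle>\langle u,z\rangle\ge\mu\sqrt{b_{k+1}-b_k}-\Lambda\sqrt{b_k}>2$. ∎

We use two standard properties of projections onto convex sets:

$$\|\Pi_\theta w-\Pi_\theta w'\|^2\le\langle\Pi_\theta w-\Pi_\theta w',w-w'\rangle,\qquad\nabla\tfrac12\|\Pi_\theta w\|^2=\Pi_\theta w.\tag{4}$$

### A.2 Increase of the Potential

Attach to step $t$ the weight $\lambda_t=\eta/n$ for $M_-$, and $\lambda_t=\frac\eta n\sum_{i\in I}\sigma(-q_i(w_t))$ for $M_I$. Call the step *$(\theta,\varepsilon)$-good* if $\theta\ge\eta\Lambda^2$ and

$$\Delta_t/\lambda_t\in p(w_t)+N_\theta(w_t)+\mathbb B(\varepsilon).$$

**Lemma A.2 (Good steps).** Let $\theta\ge\eta\Lambda^2$.

1. For $M_-$, every step is good with $\varepsilon=C(e^{-\theta}+\delta(\theta))$.
2. Suppose $M_I(w_t)\ge0$ and $|h_l(w_t)|\le\theta$ for all $l\notin I$. Then $\lambda_t\asymp\eta e^{-M_I(w_t)}$, and step $t$ is good for $M_I$ with $\varepsilon=C(e^{-\theta}+\delta(\theta)e^{M_I(w_t)})$.

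*Proof.* By (1), we may replace each $\nabla q_i$ by $v_i$ in $\Delta_t$, at the cost of an element of $N_\theta(w_t)+\mathbb B(\eta\delta(\theta))$. If $|h_i|\le\theta$, then $v_i\in N_\theta(w_t)$. Otherwise $\sigma(-q_i)$ is within $e^{\kappa-\theta}$ of $\mathbf 1\{h_i<0\}$. This proves the first claim.

For the second, $h_i\ge0$ implies $\frac12e^{-\kappa-h_i}\le\sigma(-q_i)\le e^{\kappa-h_i}$, which gives the order of $\lambda_t$. For $l\notin I$, we have $v_l\in N_\theta(w_t)$. If $i\in I$ and $h_i\le M_I+\theta$, then $v_i-p\in N_\theta(w_t)$. Every other $i\in I$ has weight at most $Ce^{-\theta}\lambda_t$. ∎

Define a clock by $A_{t+1}=A_t+\lambda_t$. Let $W(\tau)$ be the piecewise linear curve with $W(A_t)=w_t$, and let $Z=\Pi_\theta\circ W$. Then $Z$ is locally Lipschitz and $\|Z-W\|\le\varrho\theta$.

**Lemma A.3 (Filtered flow).** Almost everywhere on $(\theta,\varepsilon)$-good steps,

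$$\|Z'\|^2\le(M\circ Z)'+\varepsilon\|Z'\|,\qquad\big|(\tfrac12\|Z\|^2)'-M(Z)\big|\le\varepsilon\|Z\|.\tag{5}$$

In particular, $\|Z'\|\le n\Lambda+\varepsilon$ and $(M\circ Z)'\ge\frac12\|Z'\|^2-\frac12\varepsilon^2$.

*Proof.* By (3), $Z\preceq_\theta w_t$ throughout step $t$. By (2), both $Z$ and $Z'$ are orthogonal to $N_\theta(w_t)$, and $M(Z)=\langle p(w_t),Z\rangle$. By (4), $\|Z'\|^2\le\langle W',Z'\rangle$ and $(\frac12\|Z\|^2)'=\langle W',Z\rangle$. Now substitute $W'=\Delta_t/\lambda_t$. ∎

**Lemma A.4 (Progress).** There are $\varepsilon_0,c_0\in(0,1)$ and $C_0\ge1$ with the following property. If every step $k$ with $s\le k<t$ is $(\theta,\varepsilon_0)$-good and has $|M(w_k)|\ge C_0\theta$, then

$$M(w_t)\ge M(w_s)+c_0(A_t-A_s)-C_0\theta.$$

*Proof.* Fix one representative $b$ of each realizable sign pattern, scaled so that all nonzero $|\langle u,b\rangle|$ are at least $1$. Let $\beta\ge1$ bound their norms. Whether $M$ vanishes depends only on the sign pattern, and $M(b)\neq0$ implies $|M(b)|\ge1$. Put

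$$\varepsilon_0=\frac1{8\beta},\qquad c_0=\frac1{64\beta^2},\qquad\ell=4\beta\varrho\theta.$$

Consider a block $[\tau,\tau+\ell]\subseteq[A_s,A_t]$. By the speed bound in Lemma A.3, the image of the block under $W$ has diameter at most $2\varrho\theta+(n\Lambda+1)\ell$. Each GD step has length at most $\theta$. So the iterates whose steps overlap the block are within $C_1\theta$ of each other, for a constant $C_1\ge1$.

Let $w_k$ be one of them and put $\theta'=\Lambda C_1\theta$. Let $b$ represent the sign pattern of $\Pi_{\theta'}(w_k)$. If $C_0>n\Lambda^2\varrho C_1$, then $M(\Pi_{\theta'}w_k)\ne0$, so $|M(b)|\ge1$. By (3) and (2),

$$|\langle W',b\rangle-M(b)|\le\varepsilon_0\beta\le\tfrac14$$

almost everywhere on the block. Thus $W$ is displaced by at least $3\ell/(4\beta)=3\varrho\theta$, and $Z$ by at least $\varrho\theta=\ell/(4\beta)$. By Lemma A.3 and the Cauchy–Schwarz inequality, $M(Z)$ increases over the block by at least

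$$\frac{\ell}{32\beta^2}-\frac{\varepsilon_0^2\ell}2\ge c_0\ell.$$

Split $[A_s,A_t]$ into such blocks and one shorter remainder, on which $(M\circ Z)'\ge-\varepsilon_0^2/2$. The remainder and the passage from $Z$ to $W$ cost $O(\theta)$. Enlarging $C_0$ completes the proof. ∎

### A.3 Proof of Theorem 1

Use $M=M_-\le0$. By Lemma A.2, there is $\theta\le C(1+\eta)$ for which all steps are $(\theta,\varepsilon_0)$-good. Since $A_t\to\infty$, Lemma A.4 shows that $M(w_s)>-C_0\theta$ for some $s$.

For any later $t$, take the last such $s\le t$. If $s<t$, then $M(w_{s+1})\ge-(C_0+n)\theta$. Lemma A.4 on $[s+1,t]$ then gives $M(w_t)\ge-(2C_0+n)\theta$. Since $q_i\ge M_--\kappa$, the first claim follows.

For the second claim, take $\theta=\eta\Lambda^2+\log t+r$. All steps are good with $\varepsilon=C(1/t+\delta(r))$. Since $M\le0$, (5) gives $\|Z\|'\le\varepsilon$ almost everywhere. Also $\|\Pi_\theta w_0\|\le\|w_0\|$. Hence $\|w_t\|\le\|w_0\|+\varepsilon\eta t/n+\varrho\theta$. ∎

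## B Light Tail Analysis

We prove Theorem 2. Constants may now depend on the trajectory.

Concavity gives $\omega(Kx)\le K\omega(x)$ for $K\ge1$. Therefore $\omega_{t^2}\le2\omega_t$ and $\delta(K\omega_t)\le t^{-K}$. Theorem 1 with $r=\omega_t$ gives $\|w_t\|=O(\log t)$. So there is $K_1$ with $h_i(w_t)\le K_1\log t$ for all $i$ and $t\ge2$.

### B.1 Splitting the Samples

Set $M_\emptyset=+\infty$. Choose $I$ maximal under inclusion among the sets with $\limsup_tM_I(w_t)/\omega_t=\infty$. Write $M=M_I$ and $M_t=M(w_t)$.

By maximality, for each $l\notin I$ the ratio $\min\{M_t,h_l(w_t)\}/\omega_t$ is bounded above. By Theorem 1, $h_l(w_t)$ is bounded below. So there are $K_2$ and $t_0$ such that

$$t\ge t_0\ \text{ and }\ M_t\ge K_2\omega_t\quad\Longrightarrow\quad|h_l(w_t)|\le K_2\omega_t\ \text{ for all }l\notin I.\tag{6}$$

Call $t$ *regular* if it satisfies the hypothesis of (6). Take $K\ge\max\{K_1+1,K_2,\eta\Lambda^2\}$.

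Suppose first that $I=\emptyset$, and let $\theta=K\omega_T$. By (1) and (6), $\Delta_t\in N_\theta(w_t)+\mathbb B(\eta/T)$ for $t_0\le t<T$. By (2)–(4), $\|\Pi_\theta w_t\|$ grows by at most $\eta/T$ per step. So $\|w_T\|=O(\omega_T)$, and the theorem holds with $S=\emptyset$, $\bar w=0$ and all $\mu_i=0$.

From now on $I\ne\emptyset$. By Lemma A.2,

$$\text{for }\theta\ge K\omega_T,\text{ every regular step }t\le T\text{ is }\big(\theta,\,C(e^{-\theta}+1/T)\big)\text{-good}.\tag{7}$$

Enlarge $K$ and $t_0$ so that this error is at most $\varepsilon_0$.

**Lemma B.1 (Persistence).** All large $t$ are regular and satisfy $M_t\ge\frac15\log t$. In particular, $I=S$.

*Proof.* By the choice of $I$, there are arbitrarily large $s$ with $M_s\ge4C_0K\omega_s$. Fix one and put $\theta=2K\omega_s\ge K\omega_{s^2}$.

We claim that $M_t\ge C_0\theta$ for $s\le t\le s^2$. If this holds at times $s,\dots,t-1$, those times are regular. Then (7) and Lemma A.4 give $M_t\ge M_s-C_0\theta\ge C_0\theta$. So the claim follows by induction, and Lemma A.4 applies on every subinterval of $[s,s^2]$.

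Let $2s\le T\le s^2$. If $M_t\ge\frac12\log s$ for some $t\in[s,T]$, then $M_T\ge\frac12\log s-C_0\theta$. Otherwise $\lambda_t\ge c/\sqrt s$ throughout, and $M_T\ge c'\sqrt s$. For large $s$, both cases give $M_T\ge\frac15\log T\ge4C_0K\omega_T$.

We may therefore repeat the argument from $2s,4s,\dots$, which covers all large times. Finally, (6) gives $I=S$. ∎

Enlarge $t_0$ accordingly and set $A_{t_0}=0$. For large $T$, Lemmas A.3 and A.4 with $\theta=K\omega_T$ give

$$\|w_t-w_s\|\le C(A_t-A_s)+C\omega_T\qquad(t_0\le s\le t\le T),\tag{8}$$

$$M_t-M_s\ge c_0(A_t-A_s)-C\omega_T\qquad(\sqrt T\le s\le t\le T).\tag{9}$$

**Lemma B.2 (Sharp rates).** We have $M_T=\log T+O(\omega_T)$ and $A_T\asymp\|w_T\|\asymp\log T$.

*Proof.* For large $T$, let $s$ be the last time in $[t_0,T]$ with $M_s\le\log T$. All later steps up to $T$ have $\lambda_t\le C/T$, so $A_T-A_s=O(1)$. By (8), $M_T\le\log T+C\omega_T$.

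For the lower bound, put $D_T=\log T-M_T$ and $s=\lceil T/2\rceil$. By (9), $M_t\le M_T+C\omega_T$ on $[s,T]$. Hence $A_T-A_s\ge ce^{D_T-C\omega_T}$. Applying (9) again gives

$$D_s\ge D_T+c'e^{D_T-C\omega_T}-C'\omega_T.$$

So there is $K_3$ such that $D_T\ge K_3\omega_T$ implies $D_s\ge D_T+1\ge K_3\omega_s$. Repeated halving would then produce a time in a fixed finite range with $D\ge\log_2T-O(1)$. This is impossible for large $T$.

Next, (8) gives $A_T\ge c\log T$, and (9) gives $A_T-A_{\lceil\sqrt T\rceil}\le C\log T$. Iterating the latter gives $A_T=O(\log T)$. Finally, $M_T/\Lambda\le\|w_T\|=O(\log T)$. ∎

Together with (6), this proves the first item of Theorem 2.

### B.2 Improvement of the Margin

Put $g(w)=M(w)/\|w\|$ and $e(w)=w/\|w\|$.

**Lemma B.3.** Fix $K_4\ge2$. For large $\tau$ and $\tau\le\tau_1\le\tau_2\le K_4\tau$,

$$g(W(\tau_2))-g(W(\tau_1))\ge c\,\|e(W(\tau_2))-e(W(\tau_1))\|^2-C\,\frac{\omega(\tau)+\log\tau}\tau.\tag{10}$$

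*Proof.* The steps in this window have $\log t\asymp\tau$. Let $T$ be the last of them, and take

$$\theta=K\omega_T+\log\tau=O(\omega(\tau)+\log\tau)=o(\tau).$$

By (7), the steps are good with $\varepsilon=O(1/\tau)$. Also $R:=\|Z\|\asymp\tau$. By (5), $R'=g(Z)+O(\varepsilon)$. Using (5) again and the bound on $\|Z'\|$,

$$(g\circ Z)'=\frac{(M\circ Z)'-g(Z)R'}R\ge\frac{\|Z'\|^2-(R')^2-C\varepsilon}R=R\,\|(e\circ Z)'\|^2-\frac{C\varepsilon}R.$$

Integrate and apply the Cauchy–Schwarz inequality. Replacing $Z$ by $W$ changes $g$ and $e$ by $O(\theta/\tau)$. ∎

We have $|\gamma_S(w)-g(w)|\le\kappa/\|w\|$ and $A_{s^2}=O(A_s)$. So (10) proves the margin inequality of Theorem 2.

### B.3 Convergence of the Direction

For a unit vector $z$, let $E_z=N_0(z)^\perp$ and $p_z=P_{E_z}p(z)$. Call $z$ *critical* if $p_z$ is a positive multiple of $z$. There are finitely many critical vectors, since $E_z$ and $p(z)$ take finitely many values.

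**Lemma B.4.** Suppose $\tau_k\to\infty$, $e(W(\tau_k))\to z$, and $\limsup_k[g(W(2\tau_k))-g(W(\tau_k))]\le0$. Then $z$ is critical.

*Proof.* Add (10) on $[\tau_k,\tau]$ and on $[\tau,2\tau_k]$. This shows that $e(W(\tau))\to z$ uniformly for $\tau\in[\tau_k,2\tau_k]$. Take $\theta=o(\tau_k)$ as in Lemma B.3. For large $k$, every step $t$ in this window satisfies $z\preceq_\theta w_t$, because $\langle u,z\rangle>0$ forces $\langle u,w_t\rangle\ge c\tau_k>\theta$.

The same holds for all $z'\in E_z$ near $z$, since they have the sign pattern of $z$. By (2), these $z'$ are orthogonal to $N_\theta(w_t)$ and satisfy $\langle p(w_t),z'\rangle=M(z')=\langle p(z),z'\rangle$. Hence $E_z\perp N_\theta(w_t)$ and $P_{E_z}p(w_t)=p_z$. Since the steps are good with $\varepsilon\to0$,

$$P_{E_z}\frac{W(2\tau_k)-W(\tau_k)}{\tau_k}\longrightarrow p_z.$$

The left side is within $o(1)$ of the line $\mathbb Rz$, so $p_z\in\mathbb Rz$. Finally, $\langle p_z,z\rangle=M(z)>0$ by Lemma B.2. ∎

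The sequence $g_k=g(W(2^k))$ is bounded, and $g_{k+1}\ge g_k-o(1)$ by (10). Suppose it does not converge. Choose $g_*$ strictly between its lower and upper limits and different from $M(z)$ for every critical $z$. Infinitely many $k$ satisfy $g_k\ge g_*>g_{k+1}$, and $g_k\to g_*$ along them. Applying Lemma B.4 to a subsequence yields a critical $z$ with $M(z)=g_*$, a contradiction.

So $g_k$ converges, and by (10) so does $g(W(\tau))$. By Lemma B.4, every limit point of $e(W(\tau))$ is critical. The limit set of a continuous curve on the sphere is connected, so it is a single point $z$. Lemma B.2 now gives

$$w_t/\log t\to\bar w=z/M(z),\qquad\gamma_S(w_t)\to M(z)=1/\|\bar w\|.$$

There are finitely many possible pairs $(S,z)$, and this list does not depend on $\eta$ or $w_0$.

### B.4 Stationarity

Let $G_i$ be the polytope of vectors $\frac{y_i}m\sum_ja_js_{ij}k_{ij}$ with $s_{ij}$ restricted as in Theorem 2. Let $\mathcal K$ be the convex cone generated by the $G_i$ with $h_i(\bar w)\le1$. It is finitely generated, hence closed.

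If $h_i(\bar w)>1$, then $\sigma(-q_i(w_t))$ is summable in $t$. If $\pm x_i^\top\bar w^{(j)}>0$, then $|\phi'(x_i^\top w_t^{(j)})-\alpha_\pm|\le\delta(c\log t)$ for large $t$, which is summable by Assumption 2. Hence $\sum_t\operatorname{dist}(\Delta_t,\mathcal K)<\infty$.

So $w_t$ stays at bounded distance from $\mathcal K$, and $\bar w\in\mathcal K$. Since each $G_i$ is convex, this is the claimed representation. The proof of Theorem 2 is complete. ∎

## C Exponential Tail Analysis

Assumptions 1 and 3 hold in this section, and its auxiliary notation is local. Flipping all signs and labels if necessary, we assume $a_1=1$.

### C.1 One Separated Sample

**Lemma C.1.** Let $x_1$ be a unit vector orthogonal to all other inputs, and suppose $J=\{j:a_j=y_1\}$ is nonempty. Put $\xi_j=x_1^\top w^{(j)}$. There are $r_0$ and $C_*$, depending only on $\phi$ and $m$, with the following property. If initially $\xi_j>r_0$ for all $j\in J$, then

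$$q_1(w_t)=\log t+O(1),\qquad\|\xi\|\le C_*\log t+O(1),$$

and $\xi_j$ is bounded above for $j\notin J$.

*Proof.* Choose $r_0>0$ with $\phi'\ge\alpha_+/2$ on $[r_0,\infty)$. The increment of $\xi_j$ is $\pm\frac\eta{nm}\sigma(-q_1)\phi'(\xi_j)$, with the plus sign for $j\in J$. So the coordinates in $J$ increase. The others take bounded steps and decrease whenever they exceed $r_0$, so they are bounded above.

Since $\alpha_-=0$, we get $q_1=X+O(1)$, where $X=\frac{\alpha_+}m\sum_{j\in J}\xi_j>0$. The increments of $X$ are $\Theta(e^{-X})$. Hence those of $e^X$ are $\Theta(1)$, and $X=\log t+O(1)$. Each increment of each $\xi_j$ has size at most $2m\sup|\phi'|/\alpha_+^2$ times the increment of $X$. This bounds $\|\xi\|$. ∎

**Proof of Proposition 4.** Take orthonormal $x_1,x_2$ and $y_1=1$. Choose $y_2$ so that $y_2\phi'<0$ on a left half-line. Start $z=x_2^\top w$ in the interior of that half-line, and start $\xi_1$ above $r_0$. Then $q_2$ stays bounded and

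$$z_{t+1}\le z_t-c|\phi'(z_t)|.$$

So $z_t\to-\infty$. For each $\epsilon>0$, the condition $c_\phi=0$ gives $|\phi'(z)|\ge e^{\epsilon z}$ for very negative $z$. Thus $e^{-\epsilon z_t}$ eventually grows by at least $c\epsilon$ per step, and $\liminf_t|z_t|/\log t\ge1/\epsilon$. With Lemma C.1, this proves the three displayed claims.

For squareplus, $\phi'(z)\asymp z^{-2}$ as $z\to-\infty$, so $|z_t|^3$ grows at least linearly. Theorem 1 gives the matching upper bound. ∎

### C.2 Building an Objective from the Tail

Now let $0<c_\phi<\infty$. Replacing $\phi(z)$ by $\phi(z/c_\phi)$ and rescaling the inputs, we may assume $c_\phi=1$. We may also ignore the bound $\|x_i\|\le1$. Indeed, the substitution $(x,w,\eta)\mapsto(x/R,Rw,R^2\eta)$ preserves all preactivations along GD, and all claims of Theorem 3.

Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. The first sample is $x_1=e_3$, with $y_1=-1$ if some $a_j=-1$ and $y_1=1$ otherwise. All other inputs will be orthogonal to $e_3$.

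Fix $\nu\in(0,1]$ so small that

$$\nu(1+C_*)\le\epsilon,\qquad\frac{\alpha_+}m\Big(\frac1\nu-C_*\Big)>1,\tag{11}$$

and put $\nu_1=\nu$ and $\nu_2=1$. For large shifts $B_0$ and $B$, write the weights of a neuron as

$$\Big(u-B_0,\ \frac{z_1-B}{\nu_1},\ \frac{z_2-B}{\nu_2},\ \xi\Big).$$

For $r=1,2$, put $\zeta_r=\psi(z_r)$, where $\psi(z)=\phi'(z-B)/\phi'(-B)$. Let $\Omega$ be the region $|u|\le10$, $z_1\le0$, $z_2\le0$.

**Lemma C.2 (Simulation).** Let $\iota\in(0,1)$ and

$$G(u,\zeta)=G_0(u)+\sum_{r=1}^2\sum_{l=1}^2\zeta_r^lG_{rl}(u),$$

with coefficients in $C^1[-10,10]$. There are shifts, a dataset and an open interval of stepsizes with the following properties. First, $|(\log\psi)'-1|\le\iota$ on $(-\infty,1]$. Second, whenever all neurons lie in $\Omega$, a neuron with output sign $a$ is updated by

$$u^+=u-a(\partial_uG+\mathcal E_0),\qquad z_r^+=z_r-a\nu_r^2\zeta_r(\partial_{\zeta_r}G+\mathcal E_r),$$

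where $|\mathcal E_0|,|\mathcal E_1|,|\mathcal E_2|\le\iota$. Third, $q_2,\dots,q_n$ are bounded on such configurations.

*Proof.* The first property holds for large $B$ because $\phi''/\phi'\to1$. It implies $0<\zeta_r\le1$ on $\Omega$.

Polynomials in $e^u$ without constant term are dense in $C^1[-10,10]$. To see this, divide by $e^u$ and apply the Weierstrass theorem in the variable $e^u$. At the cost of half the allowed error, we may therefore assume that $G$ is a finite sum of monomials $ce^{ku}\zeta_r^l$ with $c\ne0$, $k\ge1$ and $l\in\{0,1,2\}$.

For each monomial, add $N$ copies of the input $x=ke_0+l\nu_re_r$ with a label $y$. Their contribution to the update of a neuron is

$$\frac{\eta N}{nm}\,ay\,\sigma(-yf(w;x))\,\phi'\big(k(u-B_0)+l(z_r-B)\big)\,x.$$

Below, $o(1)$ denotes a quantity that is uniformly small on $\Omega$ when $B_0$ is large and $B$ is large given $B_0$. Near $-\infty$, $\phi$ is monotone and bounded, so it has a limit $\phi(-\infty)$. All preactivations of $x$ are at most $10-B_0$. Hence $f(w;x)=f_\infty+o(1)$ with $f_\infty=\phi(-\infty)\sum_ja_j/m$. This also proves the third property.

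Consider the ratio

$$\mathcal R=\frac{\phi'(k(u-B_0)+l(z_r-B))}{\phi'(-kB_0-lB)}.$$

We estimate it by integrating $\phi''/\phi'$.

- For $l=0$, we get $\mathcal R=e^{ku}(1+o(1))$.
- For $l=1$, compare the numerator with $\phi'(z_r-B)$ and the denominator with $\phi'(-B)$. The arguments differ by amounts that are bounded given $B_0$. So $\mathcal R=e^{ku}\zeta_r(1+o(1))$.
- For $l=2$, we have $\log\mathcal R=(ku+2z_r)(1+o(1))$ and $\log\zeta_r=z_r(1+o(1))$. Also $\sup_{z\le0}|e^{(1+b)z}-e^z|\to0$ as $b\to0$. So $\mathcal R=e^{ku}\zeta_r(\zeta_r+o(1))$.

The contribution is therefore $-a\tilde c\,\big(e^{ku}\zeta_r^l+o(1)\zeta_r^{\min\{l,1\}}\big)x$, where

$$\tilde c=-\frac{\eta N}{nm}\,y\,\sigma(-yf_\infty)\,\phi'(-kB_0-lB).$$

Fix the shifts, and choose each $y$ so that $\tilde c$ has the sign of $c$. Prescribe a sufficiently small value of $\eta/n$. Integers $N$ then make every $\tilde c$ as close to its target $c$ as desired. These integers determine $n$, and hence $\eta$. Nearby stepsizes preserve the approximation.

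Finally, the $e_0$ component of $x$ supplies the factor $k$ in $\partial_uG$. Its $e_r$ component, expressed in the coordinate $z_r$, supplies the factor $l\nu_r^2$ in $\nu_r^2\zeta_r\partial_{\zeta_r}G$. Summing over the monomials proves the second property. ∎

### C.3 A Relaxation Oscillator

Let $F(s)=\max\{-1,\min\{2s,1\}\}$ and $H(s)=\int_0^s(F(v)-v)\,dv$. We specify $G$ on four disjoint intervals of $u$, and extend its coefficients to $C^1$ functions on $[-10,10]$.

- Where $|u|=1+s/100$ with $|s|\le2$, set
$$G=u^2+10^{-4}\big[H(s)+\zeta_1(\tfrac14-s)+\zeta_2(\tfrac14+s)\big].$$
- Where $|u-5a|\le1$ with $a\in\{\pm1\}$, set
$$G=a\Big[\tfrac12(u-5a)^2+10^{-4}\sum_r(\zeta_r^2-\zeta_r)\Big].$$

Apply Lemma C.2 with $\iota=10^{-7}$.

Start each neuron $j\ge2$ with $|u-5a_j|<1$, $z_r<0$ and $\zeta_r\in(\frac14,\frac34)$. These conditions persist while neuron 1 stays in $\Omega$. Indeed, $|u^+-5a_j|\le\iota$, and $\log\zeta_r$ changes by at most $10^{-4}$ per step. Moreover, $\zeta_r$ increases when below $0.4$ and decreases when above $0.6$. Thus the first three coordinates of these neurons stay bounded.

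For neuron 1, put $Y_r=1/\zeta_r$, $b=\zeta_1-\zeta_2$ and $\varepsilon_r=10^{-4}\nu_r^2$. When $|s|\le2$,

$$u-\partial_uG=-\operatorname{sign}(u)\Big(1+\frac{F(s)-b}{100}\Big).$$

So $u$ changes sign at every step. Use the mean value theorem for $\log\psi$ to convert the update of $z_r$ into one of $Y_r$. As long as $|s|\le2$ and $Y_1,Y_2\ge1$, we obtain

$$s^+=F(s)-b+E_0,\qquad Y_r^+=Y_r\exp(\varepsilon_rc_r/Y_r),\qquad c_r=\tfrac14+(-1)^rs+E_r,\tag{12}$$

where $|E_0|,|E_1|,|E_2|\le0.01$.

**Lemma C.3 (Switching).** Start with $s\in(\frac12,1)$ and $Y_1,Y_2>20$. Then (12) holds at all times, and $Y_1+Y_2=\Theta(t)$. Each of the events $b\ge0.45$ and $b\le-0.45$ occurs infinitely often.

*Proof.* While (12) holds, $|c_r|\le2.26$. The bounds $1+x\le e^x\le1+x+x^2$ for $|x|\le1$ give

$$c_r\le\frac{Y_r^+-Y_r}{\varepsilon_r}\le c_r+0.001,\qquad|b^+-b|\le0.001.$$

Hence $Q=Y_1/\varepsilon_1+Y_2/\varepsilon_2$ increases by an amount in $[0.48,0.53]$ at each step. Initially $Q>20/\min_r\varepsilon_r$. So $\max_rY_r\ge10$ throughout, that is, $\min_r\zeta_r\le0.1$. As long as $|b|\le0.8$, we therefore have $\zeta_r\le0.9$ and $|s^+|\le1.81$, and (12) continues to hold.

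We claim that from any time with $s\ge\frac12$ and $-0.7\le b\le0.1$, the system reaches a time with $s\le-\frac12$ and $0.45\le b\le0.7$, and that $|b|\le0.7$ in between.

*Step 1. The value of $s$ falls below $0.35$.* While $s\ge0.35$, $Y_1$ decreases by at least $0.08\varepsilon_1$ per step and $Y_2$ increases. So $b$ increases. If $b>0.66$, then $s^+\le1.01-b<0.35$. Thus $b\le0.662$ up to and including the first time $t_1$ with $s<0.35$. This time is finite because $Y_1\ge1$ until then.

*Step 2. At time $t_1$, we have $b>0.49$.* Consider the first step that takes $s$ below $\frac12$. It starts before $t_1$, with $F(s)=1$. So $0.99-b<\frac12$ at its start, and $b$ increases from then until $t_1$.

*Step 3. The switch is completed.* For ten steps after $t_1$, we have $b\in[0.48,0.68]$. During these steps, if $-\frac12<s<0.35$, then

$$s^+\le2s-0.47\le s-0.12.$$

So $s\le-\frac12$ within eight steps. This proves the claim.

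The argument is symmetric under replacing $s$ by $-s$ and exchanging the indices $1$ and $2$. The conclusion of the claim implies the hypothesis of its mirror image, and conversely. The initial state satisfies the hypothesis, so the switching continues forever. Finally, $Q=\Theta(t)$. ∎

### C.4 Proof of Theorem 3

The initial conditions in Lemma C.1 and Section C.3, together with the stepsizes from Lemma C.2, define a nonempty open set. On this set all neurons stay in $\Omega$. So $q_2,\dots,q_n$ are bounded, $q_1=\log t+O(1)$, and $S=\{1\}$.

We have $\log\psi(z)/z\to1$ as $z\to-\infty$, and $1\le Y_r=O(t)$. Thus $|z_r|\le(1+o(1))\log t$ for neuron 1. With Lemma C.1, this gives $\|w_t\|=\Theta(\log t)$ and $\liminf_t\gamma_S(w_t)>0$.

Lemma C.3 provides two infinite sequences of times.

- When $b\ge0.45$, we have $Y_1=O(1)$. Hence $z_1=O(1)$ and $\|w_t\|\le(1+C_*+o(1))\log t$.
- When $b\le-0.45$, we have $Y_2=O(1)$, so $Y_1=\Theta(t)$. Hence $z_1=-(1+o(1))\log t$ and $\|w_t\|\ge(1/\nu-o(1))\log t$.

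By (11),

$$\liminf_t\gamma_S(w_t)\le\nu\le\frac\epsilon{1+C_*}\le\epsilon\limsup_t\gamma_S(w_t).$$

The $e_1$ coordinate of neuron 1, divided by $\|w_t\|$, tends to zero along the first sequence. It stays bounded away from zero along the second. So the direction does not converge.

Finally, suppose both signs occur. Then $y_1=-1$ and $1\notin J$, so $\phi(\xi_1)$ is bounded. For $x=e_3-e_1$, the Lipschitz continuity of $\phi$ gives

$$f(w_t;x)=-\log t+\frac1m\,\phi\Big(\xi_1+\frac{|z_1|}\nu\Big)+O(1).$$

Along the first sequence, this tends to $-\infty$. Along the second, it is at least

$$\Big(\frac{\alpha_+}m\Big(\frac1\nu-C_*\Big)-1-o(1)\Big)\log t,$$

which tends to $+\infty$ by (11). ∎
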